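\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Zeros associated with conditioned Bessel processes]{On the zeros of expected characteristic polynomials of conditioned multivariate Bessel processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For Bessel processes of types A and B started in the origin, the expected characteristic polynomial is a Hermite or Laguerre polynomial. We ask whether its zeros stay real after conditioning on the numbers of particles in finitely many intervals at finitely many times. For $N\ge2$ particles and multiplicity $\beta>0$ (Dyson index $2\beta$), this holds for all starting points and all such conditions if and only if $\beta\ge1$. For $\beta\ge1$ the zeros are also real for bridges with arbitrary endpoints, and interlacing endpoints give interlacing zeros. This answers a question of Delvaux in the case of non-intersecting Brownian bridges. For $\beta$-ensembles there is no threshold: for every $\beta>0$ and every atomless weight with finite moments, the zeros are real and simple, and they interlace strictly for consecutive $N$.
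\end{abstract}

\maketitle

\section{Introduction}

Bessel processes associated with root systems are the diffusions behind the rational Calogero-Moser-Sutherland models; see \cite{CGY,R}. We consider the root systems $A_{N-1}$ and $B_N$ with $N\ge2$ and use the parameters of \cite{KVW}.

The process $(X_t)_{t\ge0}$ of type A has a multiplicity $\beta>0$, takes values in $C_N^A=\{x\in\R^N: x_1\ge\dots\ge x_N\}$, and solves
\begin{equation}\label{sdeA}
dX_{t,i}=dB_{t,i}+\beta\sum_{j\ne i}\frac{dt}{X_{t,i}-X_{t,j}}
\end{equation}
with a Brownian motion $B$ in $\R^N$. The process of type B has multiplicities $(\nu\beta,\beta)$, where we assume $\nu,\beta>0$. It takes values in $C_N^B=\{x\in C_N^A:x_N\ge0\}$ and solves
\begin{equation}\label{sdeB}
dX_{t,i}=dB_{t,i}+\beta\sum_{j\ne i}\Bigl(\frac1{X_{t,i}-X_{t,j}}+\frac1{X_{t,i}+X_{t,j}}\Bigr)dt+\frac{\nu\beta}{X_{t,i}}\,dt .
\end{equation}
Thus $\beta=1/2,1,2$ correspond to real, complex and quaternionic matrices.

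In both cases the transition probabilities are $q_t(x,u)w(u)\,du$, where
\begin{equation}\label{kernel}
q_t(x,u)=c_t\,e^{-(|x|^2+|u|^2)/(2t)}J(x/\sqrt t,u/\sqrt t)
\end{equation}
with constants $c_t>0$, and where $w(u)$ equals $\prod_{i<j}(u_i-u_j)^{2\beta}$ or $\prod_{i<j}(u_i^2-u_j^2)^{2\beta}\prod_iu_i^{2\nu\beta}$ respectively. The Bessel function $J$ is continuous and symmetric in its two arguments, with $J(0,u)=1$ and $0<J(x,u)\le e^{|x||u|}$; see \cite{R}. The characteristic polynomial of the process is
$$\chi_t(y):=\prod_{i=1}^N(y-X_{t,i})\quad\text{(type A)},\qquad \chi_t(y):=\prod_{i=1}^N(y-X_{t,i}^2)\quad\text{(type B)}.$$

Kornyik, Voit and Woerner \cite{KVW} constructed martingales from the coefficients of $\chi_t$. For the start in $0$ they deduced that
\begin{equation}\label{hermite}
\E_0(\chi_t(y))=(\beta t/2)^{N/2}H_N\bigl(y/\sqrt{2\beta t}\bigr)
\end{equation}
in type A, and a similar formula with a Laguerre polynomial in type B; see also \cite{DE,F}. In type A their martingale property says that the conditional expectation of $\chi_t$, given the past up to a time $s<t$, is $\exp(-\beta(t-s)\partial_y^2/2)\chi_s$. This is a finite free convolution with a Hermite polynomial, and so it has only real zeros \cite{MSS}. Averages of real-rooted polynomials are usually not real-rooted. Here the property is read off from an explicit formula, in which $\beta$ only fixes the time scale.

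We ask whether the zeros remain real under conditions which destroy these formulas, for instance conditions on the future. Let $n_s(I)$ be the number of particles in an interval $I=(a,b]$, $-\infty\le a<b\le\infty$, at time $s>0$. A \emph{counting event} is a finite intersection of events $\{n_s(I)=m\}$. It turns out that the answer depends on $\beta$. We prove the following for both types.
\begin{enumerate}
\item For $\beta\ge1$, the polynomial $\E_x(\chi_t\mid A)$ has only real zeros for every starting point $x$, every $t>0$ and every counting event $A$ of positive probability. For each $\beta\in(0,1)$ and each $N\ge2$ this statement is false (Theorems \ref{mainA} and \ref{mainB}).
\item For $\beta\ge1$, the expected characteristic polynomial of a bridge with arbitrary endpoints has only real zeros. Replacing one endpoint by an interlacing one produces interlacing zeros (Theorems \ref{bridgeA} and \ref{mainB}).
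\end{enumerate}
The law of $X_t$ for the start in $0$ is a $\beta$-ensemble, and for such ensembles no restriction on $\beta$ appears.
\begin{enumerate}
\item[(3)] For every $\beta>0$ and every weight with infinite support and finite moments, the expected characteristic polynomials of the $\beta$-ensembles have real zeros, which interlace for consecutive $N$. If the weight has no atoms, the zeros are simple and the interlacing is strict (Theorem \ref{static}).
\end{enumerate}
For $0<\beta<1$ the interlacing in (2) fails already for two particles of type A. We do not decide whether a bridge can have non-real zeros in this range.

For $\beta=1$, statement (3) is classical, since Heine's formula identifies the polynomials as orthogonal polynomials \cite{S}. The bridges of type A with $\beta=1$ are non-intersecting Brownian bridges, and at a fixed time they form multiple orthogonal polynomial ensembles of mixed type \cite{DK}. Delvaux expressed the expected characteristic polynomial of ensembles of mixed type as a Riemann-Hilbert minor and posed the reality of its zeros as an open problem \cite[Remark 1.4(a)]{D}. Statement (2) settles it for the Brownian bridges. Real zeros also appear as a hypothesis in Hardy's comparison of zeros and particles \cite[Corollary 1.5]{Ha}.

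For general $\beta$, the closest work known to us is that of Nikeghbali \cite{N} on counting variables. He shows that, in a $\beta$-ensemble, the joint generating polynomial of the numbers of points in three consecutive intervals has no zeros with all variables in the upper half plane. Our main tool, Proposition \ref{LY}, is a statement of the same Lee-Yang type which allows several times. We obtain it from the closure properties of stable polynomials \cite{BBL,W} and the convexity argument behind Bochner's tube theorem \cite[Section 2.5]{Ho}. To apply it to diffusions we use the well-known description of totally nonnegative matrices by non-intersecting paths; see \cite{Br}.

Section 2 provides this tool, and Section 3 treats $\beta$-ensembles. Sections 4 and 5 deal with the processes of types A and B.

We close the introduction with the known results which we need. A polynomial in several variables is \emph{stable} if it has no zeros with all variables in the open upper half plane.

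\begin{theorem}\label{known}
\begin{enumerate}
\item[(a)] The equations \eqref{sdeA} and \eqref{sdeB} have unique strong solutions for all starting points in the closed chamber. In type A with $\beta\ge1/2$, almost surely no particles collide at positive times; see \cite[Theorem 1.1]{KVW} and the references there.
\item[(b)] Differentiation in a variable $r$, substitution of a real number for $r$, and the map $f(r,\cdot)\mapsto r^df(-1/r,\cdot)$ with $d\ge\deg_rf$ send a stable polynomial to a stable polynomial or to $0$ \cite[Lemma 2.4]{W}.
\item[(c)] A square matrix whose minors are all nonnegative is a product of upper and lower bidiagonal matrices with nonnegative entries \cite{C}.
\item[(d)] (Rellich) If the coefficients of a monic real-rooted polynomial are real analytic functions of a real parameter, then its zeros can be labelled locally as real analytic functions; see \cite{AKLM}.
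\end{enumerate}
\end{theorem}

\section{Height functions}

We begin with a version of the tube theorem.

\begin{lemma}\label{tube}
Let $F$ be entire on $\mathbb C^n$ and $\theta_1,\dots,\theta_p\in\R^n$. Assume that $F(b+\ii s\theta_j)\ne0$ for all $b\in\R^n$, $s\in[0,1]$ and $j$. Then $F(b+\ii\sum_j\lambda_j\theta_j)\ne0$ for all $b\in\R^n$ and all $\lambda_j\ge0$ with $\sum_j\lambda_j<1$.
\end{lemma}

\begin{proof}
Choose smooth functions $u_j$ on the unit circle with values in $[0,1]$, disjoint supports and means $\lambda_j$. Let $f_j$ be holomorphic in the unit disc and continuous on its closure, with $\re f_j=u_j$ on the circle and $f_j(0)=\lambda_j$. For $s\in[0,1]$, the function $z\mapsto F(b+\ii s\sum_jf_j(z)\theta_j)$ has no zero on the circle. Hence its number of zeros in the disc does not depend on $s$, and for $s=0$ this number is $0$. Now take $s=1$ and $z=0$.
\end{proof}

Let $V$ be a finite set. A \emph{weight} on $\Z^V$ is a function $W\ge0$ with finite non-empty support. For $\zeta\in\mathbb C^V$ we put
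$$\widehat W(\zeta):=\sum_hW(h)e^{\langle\zeta,h\rangle},\qquad \|\zeta\|:=\sum_v|\im\zeta_v|+\Bigl|\sum_v\im\zeta_v\Bigr|,$$
where $\langle\zeta,h\rangle=\sum_v\zeta_vh_v$. We add a vertex $o$ with $h_o:=0$. An \emph{edge condition} is a condition $h_v-h_u\in\{m,m+1\}$ with $m\in\Z$ and distinct $u,v\in V\cup\{o\}$. An equation $h_v-h_u=m$ amounts to two edge conditions.

A weight is \emph{elementary} if it equals $c\,e^{\langle b,h\rangle}\mathbf 1_H(h)$, where $c>0$, $b\in\R^V$, and $H$ is defined by finitely many edge conditions whose edges connect $V\cup\{o\}$. It is \emph{admissible} if it is a limit of marginals of elementary weights on spaces $\Z^{V'}$ with $V'\supset V$. Here $W_n\to W$ means that $\sum_h|W_n(h)-W(h)|e^{r|h|}\to0$ for all $r>0$. This convergence is metrizable, and for weights supported in one finite set it is pointwise convergence.

\begin{proposition}\label{LY}
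If $W$ is admissible, then $\widehat W(\zeta)\ne0$ for $\|\zeta\|<2\pi$.
\end{proposition}

\begin{proof}
The set $\{\|\zeta\|<2\pi\}$ is open and convex, and $\widehat W(0)>0$. By Hurwitz's theorem, and since passing to a marginal means setting some $\zeta_v=0$, it suffices to treat $W=\mathbf 1_H$ with $H\ne\emptyset$ as above. Put $\zeta_o:=-\sum_{v\in V}\zeta_v$. Then $\|\zeta\|$ is the $\ell^1$-norm of $\im\zeta$ on $V\cup\{o\}$, and $\langle\zeta,h\rangle$ does not change if a constant is added to $h$. So we may regard $h$ modulo constants, and $o$ plays no special role.

We use induction on the number of edges. A graph without edges is a single vertex, and there the claim is trivial. A real vector with sum $0$ and $\ell^1$-norm $2\theta$ is a convex combination of vectors $\theta(\delta_u-\delta_{u'})$. By Lemma \ref{tube}, it is therefore enough to consider
$$\im\zeta=\theta(\delta_u-\delta_{u'}),\qquad u\ne u',\quad 0<\theta<\pi,$$
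with arbitrary $\re\zeta$. Choose an edge condition $h_v-h_u\in\{m,m+1\}$ at the vertex $u$, and delete it.

Assume first that the graph splits into components $G_1\ni u$ and $G_2\ni v$, with weights $W_1,W_2$. With $\sigma:=\sum_{a\in G_1}\zeta_a$ we have
$$\widehat W(\zeta)=\widehat W_1(\zeta|_{G_1}-\sigma\delta_u)\,\widehat W_2(\zeta|_{G_2}+\sigma\delta_v)\,e^{-m\sigma}(1+e^{-\sigma}).$$
Here $\im\sigma\in\{0,\theta\}$, and both arguments have norm at most $2\theta$. Thus no factor vanishes.

Now assume that the graph stays connected, and let $H'\supset H$ be defined by the remaining conditions. Consider the Laurent polynomial
$$\Phi(r,s):=\sum_{h\in H'}e^{\langle\re\zeta,h\rangle}r^{h_v-h_u}s^{h_u-h_{u'}}=\sum_nr^n\Phi_n(s).$$
If $r,s$ have arguments $\alpha,\alpha'\in(0,\pi)$, then $\Phi(r,s)$ is the value of $\widehat{\mathbf 1}_{H'}$ at a point of norm at most $\alpha+|\alpha-\alpha'|+\alpha'<2\pi$. By induction, $\Phi$ becomes a stable polynomial after multiplication by a monomial of high degree.

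We apply Theorem \ref{known}(b). Differentiate in $r$ until $\Phi_m$ occupies the constant term, invert $r$ with some $d\ge1$, and differentiate $d-1$ more times. Up to a power of $s$, the result is $c\,r\Phi_m(s)-c'\Phi_{m+1}(s)$ with $c,c'>0$. Substituting $r=-c'/c$, we find that $\Phi_m+\Phi_{m+1}$ is either identically zero or free of zeros in the upper half plane. The first case is excluded by $H\ne\emptyset$. As $\widehat W(\zeta)=(\Phi_m+\Phi_{m+1})(e^{\ii\theta})$, the proof is complete.
\end{proof}

\begin{lemma}\label{closure}
Weights which are marginals or limits of admissible weights are admissible. So are non-zero products of an admissible weight with $c\,e^{\langle b,h\rangle}$, with the indicator of an edge condition, or with $q^{(h_u-h_v)^2}$, $0<q<1$.
\end{lemma}

\begin{proof}
Only the last factor needs an argument. By Jacobi's triple product identity,
$$\sum_{n\in\Z}q^{n^2}s^n=\prod_{j\ge1}(1-q^{2j})(1+q^{2j-1}s)(1+q^{2j-1}s^{-1}).$$
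Join $v$ to $u$ by a path of $2M$ edges through new vertices. Let the increments of $h$ along the path lie alternately in $\{0,1\}$ and $\{0,-1\}$, and give a non-zero increment in the $j$-th pair the weight $q^{2j-1}$. These are edge conditions and exponential factors. Summation over the new vertices multiplies the given weight, up to a constant, by the coefficient of $s^{h_u-h_v}$ in the $M$-th partial product. Now let $M\to\infty$.
\end{proof}

We next pass to particles. Let $(\xi_s)_{s\in S}$ be a jointly measurable family of configurations of at most $N$ real points $\xi_{s,i}$, on a space with a finite measure $Q\ne0$. Here $S$ is an interval or a single time. We define $n_s(I)$, counting events and $\chi_s(y)=\prod_i(y-\xi_{s,i})$ as before, and introduce the \emph{heights}
$$h(s,a):=\#\{i:\xi_{s,i}>a\}\qquad(s\in S,\ -\infty\le a<\infty).$$
We call $Q$ \emph{admissible} if its image under every finite family of heights is an admissible weight. Since the heights are bounded by $N$, this property passes to non-zero limits whenever these images converge, in particular to limits in total variation.

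\begin{lemma}\label{operations}
Let $Q$ be admissible. Each of the following measures is admissible if it is finite and non-zero:
\begin{enumerate}
\item $\mathbf 1_A\,Q$ for a counting event $A$;
\item $\exp\bigl(-\int\binom{n_s(I)}2\,d\rho(s,I)\bigr)\,Q$ for a $\sigma$-finite measure $\rho\ge0$ on the pairs of times and intervals;
\item $\prod_{i<j}|\xi_{s,i}-\xi_{s,j}|^{\alpha}\,Q$ for $\alpha>0$ and $s\in S$, provided that $\xi_s$ always has $N-1$ or $N$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $n_s(I)$ is a height or a difference of two heights. So Lemma \ref{closure} gives (1), and also (2) for finite $\rho$ with finite support. For a general finite $\rho$, consider the empirical measures of an i.i.d.\ sample from the normalized $\rho$, multiplied by the mass of $\rho$. By the strong law and Fubini's theorem, there is a sample for which the exponents converge $Q$-almost everywhere. Dominated convergence gives (2) for finite $\rho$, and then for $\sigma$-finite $\rho$.

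For $R>0$ let $\rho_R$ be the measure on the intervals $(a,a+\ell]$ given by
\begin{equation}\label{rhoR}
da\otimes\bigl(\ell^{-2}\mathbf 1_{(0,R)}(\ell)\,d\ell+R^{-1}\delta_R(d\ell)\bigr).
\end{equation}
The intervals containing two given points at distance $r\le R$ have the mass
$$\int_r^R(\ell-r)\ell^{-2}d\ell+(R-r)/R=\log(R/r),$$
and for $r>R$ this mass is $0$. Hence (2) with $\delta_s\otimes\alpha\rho_R$ yields the factor $\prod_{i<j}\min(1,|\xi_{s,i}-\xi_{s,j}|/R)^\alpha$. On the two possible values of $n=h(s,-\infty)$, the function $R^{\alpha n(n-1)/2}$ has the form $ce^{bn}$. We multiply by it and let $R\to\infty$, which proves (3).
\end{proof}

For decreasingly ordered vectors $r,\tilde r$, where $\tilde r$ has the same number of entries as $r$ or one more, we write $r\prec\tilde r$ if $\tilde r_1\ge r_1\ge\tilde r_2\ge r_2\ge\cdots$. For real-rooted polynomials with positive leading coefficients, $P\prec\tilde P$ means this relation for the zeros. Partial fractions show that it is equivalent to $\im(\tilde P/P)\ge0$ on the upper half plane. In this case every non-zero real linear combination of $P$ and $\tilde P$ is real-rooted.

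\begin{proposition}\label{zeros}
Let $Q$ be admissible, and let $t\in S$ satisfy $\int\prod_i(1+|\xi_{t,i}|)\,dQ<\infty$.
\begin{enumerate}
\item The polynomial $\int\chi_t\,dQ$ has only real zeros.
\item Assume that some height $h(s,a)$ takes only the values $m$ and $m+1$, both with positive mass. Then $P^j:=\int_{\{h(s,a)=m+j\}}\chi_t\,dQ$ satisfies $P^0\prec P^1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $-\infty=a_0<a_1<\dots<a_{n+1}=\infty$, and let $f$ be a step function with the values $f_0<\dots<f_n$ on the intervals $(a_j,a_{j+1}]$. For $\im y>0$,
$$\chi_t^f(y):=\prod_i\bigl(y-f(\xi_{t,i})\bigr)=\exp\Bigl(\sum_{j=0}^n\zeta_j\,h(t,a_j)\Bigr),$$
where $\zeta_0=\log(y-f_0)$ and $\zeta_j=\log(y-f_j)-\log(y-f_{j-1})$. The numbers $\im\zeta_j$ are positive, and their sum is $\theta=\arg(y-f_n)<\pi$. A further factor $r^{h(s,a)}$ with $r=|r|e^{-\ii\alpha}\ne0$ and $0\le\alpha<\pi$ leads to an exponent of norm at most $\theta+\alpha+|\theta-\alpha|<2\pi$. By Proposition \ref{LY},
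\begin{equation}\label{nonzero}
\int r^{h(s,a)}\chi_t^f(y)\,dQ\ne0 .
\end{equation}
Take $r=1$, and let $f(u)\to u$ pointwise with $|f(u)|\le|u|+1$. The coefficients converge, and the limit has a positive leading coefficient. So Hurwitz's theorem gives (1).

For (2), define $P^{j,f}$ with $\chi_t^f$ in place of $\chi_t$. By Lemma \ref{operations}(1) and the first part, $P^{j,f}$ and $P^j$ have no zeros in the upper half plane. By \eqref{nonzero}, $P^{0,f}(y)+rP^{1,f}(y)\ne0$ for all $r$ with $\im r<0$. This means that $\im(P^{1,f}(y)/P^{0,f}(y))\ge0$, and the inequality persists in the limit.
\end{proof}

\section{Beta ensembles with general weights}

Let $\mu$ be a finite measure on $\R$ with infinite support and finite moments of all orders. We write $D(x):=\prod_{i<j}(x_i-x_j)$ in any number of variables and put $P_0:=1$ and
$$P_n(y):=\int_{\R^n}\prod_{i=1}^n(y-x_i)\,|D(x)|^{2\beta}\,d\mu^{\otimes n}(x)\qquad(n\ge1).$$
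Up to a positive factor, this is the expected characteristic polynomial of the $\beta$-ensemble with weight $\mu$.

\begin{theorem}\label{static}
For all $\beta>0$ and $N\ge1$, the zeros of $P_N$ are real, and $P_{N-1}\prec P_N$. If $\mu$ has no atoms, then these zeros are simple, and $P_{N-1}$ and $P_N$ have no common zero.
\end{theorem}

\begin{proof}
We work with a single time and the measure
$$Q_0:=\mu^{\otimes(N-1)}/(N-1)!+\mu^{\otimes N}/N!$$
on configurations of $N-1$ or $N$ points. For a partition of $\R$ into intervals $I_j$, the occupation numbers $n_j$ have the weight $\prod_j\mu(I_j)^{n_j}/n_j!$, restricted by the edge condition $\sum_jn_j\in\{N-1,N\}$. For $c>0$, the number $c^n/n!$ is the limit of the coefficient of $s^n$ in $(1+cs/M)^M$, and this coefficient is produced by a path of $M$ edges as in Lemma \ref{closure}. Intervals of mass $0$ give equations. Hence $Q_0$ is admissible, and so is $|D|^{2\beta}Q_0$ by Lemma \ref{operations}(3). Proposition \ref{zeros}, applied with the height at $-\infty$, gives the first assertion.

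For the second one we perturb the interaction. Let $\varphi\in C_c^\infty(\R)$ be real. The signed measure $\sigma:=-\varphi'(a)\varphi'(b)\,da\,db$ on the intervals $(a,b]$ gives the mass $\varphi(u)\varphi(v)$ to the set of intervals containing $u$ and $v$. By \eqref{rhoR}, there is $\varepsilon_0>0$ such that $2\beta\rho_R+\varepsilon\sigma\ge0$ for $|\varepsilon|<\varepsilon_0$ and all large $R$. Define $P_{n,\varepsilon}$ like $P_n$, with the additional factor
$$\exp\Bigl(-\varepsilon\sum_{i<j}\varphi(x_i)\varphi(x_j)\Bigr).$$
Using $2\beta\rho_R+\varepsilon\sigma$ in the proof of Lemma \ref{operations}(3), we obtain $P_{N-1,\varepsilon}\prec P_{N,\varepsilon}$ for $|\varepsilon|<\varepsilon_0$. Thus, for real $(c_{N-1},c_N)\ne0$, the polynomial $F_\varepsilon:=c_{N-1}P_{N-1,\varepsilon}+c_NP_{N,\varepsilon}$ is real-rooted. Its degree is constant and its coefficients are analytic in $\varepsilon$.

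Suppose that $F_0$ has a zero $y_0$ of exact order $m\ge2$. By Theorem \ref{known}(d) and the product rule, $\partial_\varepsilon F_\varepsilon|_{\varepsilon=0}$ vanishes at $y_0$ to order at least $m-1$. Put
$$G(y;u,v):=\sum_{n=N-1}^{N}c_n\,n(n-1)\int\prod_{i=3}^n(y-x_i)\,|D(u,v,x_3,\dots,x_n)|^{2\beta}\,d\mu^{\otimes(n-2)},$$
where terms with $n<2$ are omitted. Then
\begin{align*}
\partial_\varepsilon F_\varepsilon(y)|_{\varepsilon=0}&=-\frac12\iint\varphi(u)\varphi(v)(y-u)(y-v)G(y;u,v)\,d\mu(u)\,d\mu(v),\\
F_0''(y)&=\iint G(y;u,v)\,d\mu(u)\,d\mu(v).
\end{align*}
The function $G$ is symmetric in $u,v$, and $\varphi$ is arbitrary. By polarization, the first formula shows that $(y-u)(y-v)G(y;u,v)$ vanishes at $y_0$ to order at least $m-1$ for almost all $(u,v)$. As $\mu(\{y_0\})=0$, the same holds for $G(y;u,v)$, and hence for $F_0''$. This is a contradiction, since $F_0''$ vanishes there to the exact order $m-2$.

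So every non-trivial real combination of $P_{N-1}$ and $P_N$ has simple zeros. This also excludes a common zero, which would be a multiple zero of a suitable combination.
\end{proof}

\begin{remark}
For the start in $0$, the vector $X_t$ in type A and the vector of squares $X_{t,i}^2$ in type B are such ensembles by \eqref{kernel}. Hence, for all $\beta>0$, the polynomial $\E_0(\chi_t\mid A)$ is real-rooted if $A$ is a counting event of positive probability which involves only the time $t$.
\end{remark}

\section{Bessel processes of type A}

We start with independent particles. The second case of the following lemma is needed in Section 5.

\begin{lemma}\label{free}
Let $\xi$ consist of $N$ independent Brownian motions, or of $N$ independent squared Bessel processes of the same positive dimension, started in distinct interior points of the state space. Let $\tau$ be the first collision time and $T>0$. Then the law of $(\xi_s)_{0<s\le T}$, restricted to $\{\tau>T\}$, is admissible.
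\end{lemma}

\begin{proof}
Fix times $0=s_0<\dots<s_n=T$, and let $p_s$ be the transition density of one particle. By the Karlin-McGregor formula \cite{KM}, the ordered positions $x^1,\dots,x^n$ at these times have the density
$$\prod_{l=1}^n\det\bigl(p_{s_l-s_{l-1}}(x_i^{l-1},x_j^l)\bigr)_{i,j}$$
on $\{\tau>T\}$. The same formula shows that such determinants of every size are nonnegative. The densities are continuous in the interior of the state space. We restrict the particles to a large compact interval there and pass to Riemann sums over a finite set which contains the starting points. Label this set by $1,\dots,M$. It then suffices to treat weights
\begin{equation}\label{minors}
\prod_l\det A_l[S_{l-1},S_l]
\end{equation}
on sequences of $N$-element subsets $S_l$ of $\{1,\dots,M\}$ with fixed $S_0$, where all minors of the $M\times M$ matrices $A_l$ are nonnegative. By Theorem \ref{known}(c) and the Cauchy-Binet formula, \eqref{minors} is a marginal of a weight of the same form with bidiagonal matrices. By a further limit, we may assume that both diagonals have positive entries.

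Let $A$ be upper bidiagonal. The minor $\det A[S,S']$ vanishes unless $S'$ arises from $S$ by moving some points one step to the right. In that case it is the product of the corresponding entries of $A$. Let $h(j)$ and $h'(j)$, $0\le j\le M$, count the elements of $S$ and $S'$ above $j$. Then $h'(j)-h(j)$ points move from $j$ to $j+1$, and $h(j-1)-h'(j)$ points stay at $j$. The minor is thus
$$\prod_{j<M}A_{j,j+1}^{\,h'(j)-h(j)}\prod_{j\le M}A_{j,j}^{\,h(j-1)-h'(j)}$$
if all exponents lie in $\{0,1\}$, and $0$ otherwise. Lower bidiagonal matrices are treated by transposition. Finally, the height functions of $N$-element subsets are characterized by $h(0)=N$, $h(M)=0$ and $h(j-1)-h(j)\in\{0,1\}$. So the weight is elementary in terms of the heights.
\end{proof}

\begin{proposition}\label{admA}
For $\beta\ge1$, $x\in C_N^A$ and $T>0$, the law of the Bessel process $(X_s)_{0<s\le T}$ of type A with start in $x$ is admissible.
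\end{proposition}

\begin{proof}
By \eqref{kernel} and Scheff\'e's lemma, the finite-dimensional distributions at positive times depend continuously on $x$ in total variation. So we may assume that $D(x)>0$.

Let $\xi$ be a Brownian motion in $\R^N$ started in $x$, and put $U(u,v):=(u-v)^{-2}$. Since $D$ is harmonic, we have
\begin{equation}\label{potential}
\tfrac12\Delta D^\beta=\beta(\beta-1)D^\beta\sum_{i<j}U(x_i,x_j)
\end{equation}
in the open chamber. Therefore, up to the collision time $\tau$,
\begin{equation}\label{girsanov}
M_t:=\Bigl(\frac{D(\xi_t)}{D(\xi_0)}\Bigr)^\beta\exp\Bigl(-\beta(\beta-1)\int_0^t\sum_{i<j}U(\xi_{s,i},\xi_{s,j})\,ds\Bigr)
\end{equation}
is the stochastic exponential which produces the drift $\beta\nabla\log D$ of \eqref{sdeA}. Let $\tau_n$ be the first time at which some gap is at most $1/n$ or the norm is at least $n$. The drift is bounded until $\tau_n$. By Girsanov's theorem, the law of $X$ has the density $M_T$ with respect to that of $\xi$ on $\{\tau_n>T\}$. Since $X$ has no collisions, letting $n\to\infty$ shows that its law on $[0,T]$ has the density $M_T\mathbf 1_{\{\tau>T\}}$.

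For $u<v$ we have
$$U(u,v)=\int_{-\infty}^u\int_v^\infty\frac{6}{(b-a)^4}\,db\,da .$$
So the exponential in \eqref{girsanov} has the form of Lemma \ref{operations}(2) with $d\rho=6\beta(\beta-1)(b-a)^{-4}\,ds\,da\,db$. This measure is nonnegative because $\beta\ge1$. Lemma \ref{free} and Lemma \ref{operations}(2),(3) now give the claim.
\end{proof}

For $\beta<1$ the potential in \eqref{potential} is attractive. To use this, we recall that for $N=2$
$$J(x,u)=e^{(x_1+x_2)(u_1+u_2)/2}\,j\bigl(D(x)D(u)/2\bigr),$$
where $j(r)$ is a positive multiple of $r^{1/2-\beta}I_{\beta-1/2}(r)$. By the asymptotic expansion of the modified Bessel function \cite[Section 7.23]{Wa}, which may be differentiated, we have $j(r)=c\,e^rr^{-\beta}g(r)$ with
\begin{equation}\label{g}
g(r)=1+\frac{\beta(1-\beta)}{2r}+O(r^{-2}),\qquad g'(r)=-\frac{\beta(1-\beta)}{2r^2}+O(r^{-3})
\end{equation}
for $r\to\infty$.

\begin{lemma}\label{two}
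Let $N=2$ and $0<\beta<1$. There is a counting event $A$ of positive probability, involving only bounded intervals and the times $1,2,3$, such that $\E_0(\chi_2\mid A)$ has no real zero.
\end{lemma}

\begin{proof}
By \eqref{kernel}, the density of the positions $u,v,u'\in C_2^A$ at the times $1,2,3$ is proportional to
$$e^{-(|u|^2+|u-v|^2+|v-u'|^2)/2}\,D(u)^\beta D(u')^\beta\,g\Bigl(\frac{D(u)D(v)}2\Bigr)g\Bigl(\frac{D(v)D(u')}2\Bigr).$$
Let $L$ be large and $\varepsilon$ small. We say that a particle is near $c$ if it lies in $(c-\varepsilon,c+\varepsilon]$. Let $A$ be the event that at each of the three times one particle is near $L$ or $-L$, while the other one is near $0$ at the times $1,3$ and near $1$ or $-1$ at the time $2$. This is a counting event: at each time we ask for two particles in $(-L-\varepsilon,L+\varepsilon]$, for one in $(-2,2]$, and for none in the gaps between the allowed intervals.

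For $\varepsilon\to0$, the conditional law of $(u,v,u')$ tends to a law on $16$ points, with masses proportional to the density above. This law is invariant under reflection of the line, so $v_1+v_2$ has mean $0$. Moreover, $|u|=D(u)=D(u')=L$ at all $16$ points.

The points where the outer particle changes sides have relative masses $O(e^{-L^2/2})$. Of the other four, two have $v_1v_2=L$ and $D(v)=L-1$, and two have $v_1v_2=-L$ and $D(v)=L+1$. Their Gaussian factors agree. By \eqref{g}, the mean $\kappa$ of $v_1v_2$ is therefore a positive multiple of
$$g\Bigl(\frac{L(L-1)}2\Bigr)^2-g\Bigl(\frac{L(L+1)}2\Bigr)^2+O(e^{-L^2/2})=\frac{4\beta(1-\beta)}{L^3}+O(L^{-4}).$$
Fix $L$ with $\kappa>0$. Then $\E_0(\chi_2(y)\mid A)\to y^2+\kappa$ for $\varepsilon\to0$, and the lemma follows.
\end{proof}

\begin{theorem}\label{mainA}
For the Bessel process of type A with $N\ge2$ and $\beta>0$, the following statements are equivalent:
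\begin{enumerate}
\item $\beta\ge1$.
\item For all $x\in C_N^A$, $t>0$ and counting events $A$ with $\mathbb P_x(A)>0$, the polynomial $\E_x(\chi_t\mid A)$ has only real zeros.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{admA}, Lemma \ref{operations}(1) and Proposition \ref{zeros} show that (1) implies (2).

Let $\beta<1$. We start the process in $x:=((N-1)R,\dots,3R,2R,R,R)$ with large $R$. Let $A_R$ be the event $A$ of Lemma \ref{two} with all intervals shifted by $R$. By It\^o's formula, $|X_s-x|^2$ has the martingale part $2\int\langle X_s-x,dB_s\rangle$ and the drift
$$N+2\beta\sum_{i<j}\Bigl(1-\frac{x_i-x_j}{X_{s,i}-X_{s,j}}\Bigr)\le N+\beta N(N-1).$$
By the Burkholder-Davis-Gundy inequality, all moments of $K:=\sup_{s\le3}|X_s-x|$ are thus bounded uniformly in $R$.

On $\{K<R/4\}$, the pair $Y_s:=(X_{s,N-1}-R,X_{s,N}-R)$ solves \eqref{sdeA} for two particles on $[0,3]$, with an additional drift of size at most $C/R$. Let $Y'$ be the solution without this drift, with the same Brownian motions and start in $0$. The drift in \eqref{sdeA} is the gradient of a concave function. Hence $\frac{d}{ds}|Y_s-Y_s'|^2\le2C|Y_s-Y_s'|/R$ almost everywhere, and $|Y_s-Y'_s|\le3C/R$ for $s\le3$ on this event.

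Since $Y'_s$ has a density for $s>0$, the indicator of $A_R$ converges in probability to that of the event $A$ for $Y'$. Together with the moment bounds, this shows that
$$\E_x\bigl(\chi_2(R+y)\mid A_R\bigr)\Big/\prod_{i\le N-2}(R-x_i)$$
converges coefficientwise, for $R\to\infty$, to the polynomial of Lemma \ref{two}. By Hurwitz's theorem it has non-real zeros for large $R$.
\end{proof}

We now turn to bridges. Fix $0<t<T$. For $x,z\in C_N^A$, the expected characteristic polynomial at time $t$ of the bridge from $x$ to $z$ of length $T$ is
\begin{equation}\label{bridge}
P_{x,z}(y):=\int_{C_N^A}\prod_{i=1}^N(y-u_i)\,\frac{q_t(x,u)\,q_{T-t}(u,z)}{q_T(x,z)}\,w(u)\,du .
\end{equation}
Its coefficients are continuous in $(x,z)$ by the bounds on $J$.

\begin{theorem}\label{bridgeA}
Let $\beta\ge1$ and $x,\tilde x,z,\tilde z\in C_N^A$. Then $P_{x,z}$ has only real zeros. If $z\prec\tilde z$, then $P_{x,z}\prec P_{x,\tilde z}$. If $x\prec\tilde x$, then $P_{x,z}\prec P_{\tilde x,z}$.
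\end{theorem}

\begin{proof}
By continuity we may assume that $z$ is an interior point. For small $\varepsilon$, the event $A_\varepsilon(z)$ that $X_{T,i}\in(z_i-\varepsilon,z_i+\varepsilon]$ for all $i$ is a counting event of positive probability. We have
$$\E_x(\chi_t\mid A_\varepsilon(z))=\E_x(P_{x,X_T}\mid A_\varepsilon(z))\to P_{x,z}\qquad(\varepsilon\to0).$$
So $P_{x,z}$ is real-rooted by Theorem \ref{mainA}.

For the second assertion we may likewise assume that $\tilde z_1>z_1>\dots>\tilde z_N>z_N$. For small $\varepsilon$, consider the counting event $A$ defined by
\begin{gather*}
n_T\bigl((z_i-\varepsilon,\tilde z_i+\varepsilon]\bigr)=1,\qquad n_T\bigl((z_i+\varepsilon,\tilde z_i-\varepsilon]\bigr)=0\qquad(i\le N),\\
n_T\bigl((\tilde z_{i+1}-\varepsilon,z_i+\varepsilon]\bigr)=1\qquad(i<N).
\end{gather*}
The first line says that the $i$-th particle is near $z_i$ or near $\tilde z_i$. The second line forces neighbouring particles to make the same choice. Thus $A=A_\varepsilon(z)\cup A_\varepsilon(\tilde z)$, and $h(T,\tilde z_1-\varepsilon)$ equals $0$ on the first of these sets and $1$ on the second. Proposition \ref{zeros}(2), applied to $\mathbf 1_A\mathbb P_x$, gives
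$$\E_x(\chi_t\mid A_\varepsilon(z))\prec\E_x(\chi_t\mid A_\varepsilon(\tilde z)),$$
and we let $\varepsilon\to0$. The last assertion follows because \eqref{bridge} is invariant under $(x,z,t)\mapsto(z,x,T-t)$.
\end{proof}

\begin{corollary}\label{lipschitz}
For $\beta\ge1$, the zeros $r_1(x,z)\ge\dots\ge r_N(x,z)$ of $P_{x,z}$ are nondecreasing in $(x,z)$ for the coordinatewise order, and
$$|r_i(x,z)-r_i(\tilde x,\tilde z)|\le\Bigl(1-\frac tT\Bigr)\|x-\tilde x\|_\infty+\frac tT\,\|z-\tilde z\|_\infty .$$
\end{corollary}

\begin{proof}
If $z\le\tilde z$ coordinatewise, then the vectors $(\tilde z_1,\dots,\tilde z_j,z_{j+1},\dots,z_N)$, $j=0,\dots,N$, lie in $C_N^A$, and consecutive ones are related by $\prec$. The same applies to $x$. This proves the monotonicity.

The centre of mass of $X$ is a Brownian motion which is independent of the differences of the coordinates. Therefore, adding $c$ to all $x_i$ and $c'$ to all $z_i$ shifts the zeros by $(1-t/T)c+(t/T)c'$. Together with the monotonicity this gives the estimate.
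\end{proof}

\begin{remark}
By \eqref{hermite}, the numbers $r_i(0,0)$ are the zeros of $H_N$ multiplied by $\sqrt{2\beta t(T-t)/T}$. So Corollary \ref{lipschitz} compares the zeros for any bridge with $\beta\ge1$ to Hermite zeros, with constants independent of $N$ and $\beta$. For $\beta=1$ and interior points $x,z$, the polynomial $P_{x,z}$ is a multiple of
$$\det\Bigl(\bigl(y-(1-t/T)x_i-(t/T)z_j\bigr)e^{x_iz_j/T}\Bigr)_{i,j=1}^N$$
by Andr\'eief's identity. Boundary points $x,z$ give the bridges with multiple starting and end points of \cite{DK,D}.
\end{remark}

\begin{remark}
The monotonicity, and hence the interlacing, fails for $N=2$ and every $\beta\in(0,1)$. To see this, take $t=2$, $T=4$, $x=(2\sqrt2\,a,0)$ and $z=(2\sqrt2\,b,0)$ with $a,b>0$. In \eqref{bridge}, the variable $(u_1+u_2)/\sqrt2$ is then normal with mean $a+b$ and variance $1$. The variable $v=(u_1-u_2)/\sqrt2$ has a density proportional to $e^{-v^2/2}j(av)j(bv)v^{2\beta}$. Differentiating Weber's integral \cite[Section 13.31]{Wa}
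$$\int_0^\infty e^{-\lambda v^2/2}j(av)j(bv)v^{2\beta}\,dv=c\,\lambda^{-\beta-1/2}e^{(a^2+b^2)/(2\lambda)}j(ab/\lambda)$$
at $\lambda=1$, we obtain $\E(v^2)=1+(a+b)^2+2ab\,g'(ab)/g(ab)$. It follows that
$$\sqrt2\,r_2(x,z)=a+b-\sqrt{(a+b)^2+2ab\,g'(ab)/g(ab)} .$$
For fixed $b$, this is positive for large $a$ and tends to $0$ as $a\to\infty$, by \eqref{g}. So $r_2$ is not nondecreasing in $x_1$. We do not know whether $P_{x,z}$ can have non-real zeros for $0<\beta<1$.
\end{remark}

\begin{remark}
Consider the event that all particles stay in the closed region between two continuous curves during $[0,T]$. Up to a null set, it is a decreasing limit of counting events. If $\beta\ge1$ and the event has positive probability, then the conditional expectation of $\chi_t$ is therefore real-rooted as well.
\end{remark}

\section{Bessel processes of type B}

In this section $X$ is of type B, and we work with the squares $\xi_{s,i}:=X_{s,i}^2$. They generate the same counting events as $X$.

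\begin{proposition}\label{admB}
For $\beta\ge1$, $\nu>0$, $x\in C_N^B$ and $T>0$, the law of $(\xi_s)_{0<s\le T}$ under $\mathbb P_x$ is admissible.
\end{proposition}

\begin{proof}
As in Proposition \ref{admA}, we may assume that $x$ is an interior point. With $\delta:=1+2\nu\beta$, the equation \eqref{sdeB} gives
\begin{equation}\label{squares}
d\xi_{t,i}=2\sqrt{\xi_{t,i}}\,dB_{t,i}+\delta\,dt+4\beta\,\xi_{t,i}\,\partial_i\log D(\xi_t)\,dt .
\end{equation}
Without the last term, these are the equations of independent squared Bessel processes of dimension $\delta$. Pathwise uniqueness holds for them, and their generator is $\mathcal L=\sum_i(2\xi_i\partial_i^2+\delta\partial_i)$. The polynomials $\sum_i\partial_iD$ and $\sum_i\xi_i\partial_i^2D$ are antisymmetric of lower degree than $D$, and so they vanish. Hence, for real $\alpha$,
$$\mathcal LD^\alpha=\alpha(\alpha-1)D^\alpha\sum_{i<j}U(\xi_i,\xi_j),\qquad U(u,v):=\frac{2(u+v)}{(u-v)^2}.$$

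The generator of \eqref{squares} is $f\mapsto D^{-\beta}(\mathcal L(D^\beta f)-f\mathcal LD^\beta)$. It annihilates $D^{1-2\beta}$, because $\alpha(\alpha-1)$ has the same value for $\alpha=\beta$ and $\alpha=1-\beta$. Thus $D(\xi_t)^{1-2\beta}$ is a positive local martingale up to the first collision. It cannot tend to infinity, so almost surely no collision occurs.

The last term of \eqref{squares} is removed by adding the drift $2\beta\sqrt{\xi_i}\,\partial_i\log D$ to $B_i$. This drift is bounded up to the times $\tau_n$ from the proof of Proposition \ref{admA}. As there, the law of $\xi$ has the density $M_T\mathbf 1_{\{\tau>T\}}$ with respect to the independent squared Bessel processes, where $M_T$ is given by \eqref{girsanov} with the present $U$. For $0\le u<v$,
$$U(u,v)=\int_v^\infty\frac2{b^2}\,db+\int_0^u\int_v^\infty\frac{12(a+b)}{(b-a)^4}\,db\,da .$$
We read the first integral as a measure on the intervals $(-\infty,b]$ with $b>0$, and the second as a measure on the intervals $(a,b]$ with $0<a<b$. Then $U(u,v)$ is the mass of the intervals containing $u$ and $v$. As $\beta(\beta-1)\ge0$, Lemmas \ref{free} and \ref{operations} apply.
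\end{proof}

For $0<t<T$ and $x,z\in C_N^B$, we define $P_{x,z}$ by \eqref{bridge} with the data of type B and with $\prod_i(y-u_i^2)$ in the integrand.

\begin{theorem}\label{mainB}
Consider the Bessel process of type B with $N\ge2$ and $\nu,\beta>0$.
\begin{enumerate}
\item The polynomial $\E_x(\chi_t\mid A)$ has only real zeros for all $x\in C_N^B$, $t>0$ and counting events $A$ with $\mathbb P_x(A)>0$ if and only if $\beta\ge1$.
\item For $\beta\ge1$, all polynomials $P_{x,z}$ have only real zeros, which are nondecreasing in $(x,z)$. Moreover, $z\prec\tilde z$ implies $P_{x,z}\prec P_{x,\tilde z}$, and $x\prec\tilde x$ implies $P_{x,z}\prec P_{\tilde x,z}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta\ge1$. The proofs of the corresponding assertions in Section 4 use only admissibility and the continuity, positivity and symmetry of \eqref{kernel}, together with the bound on $J$. By Proposition \ref{admB} they apply here.

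For $\beta<1$, take $x$ and $A_R$ from the proof of Theorem \ref{mainA}. The drift of $|X_s-x|^2$ is now at most $N+2\beta N(N-1)+2\nu\beta N$, so the moments of $K$ are again bounded uniformly in $R$. On $\{K<R/4\}$, the terms of \eqref{sdeB} which do not occur in \eqref{sdeA} are $O(1/R)$. Since $\chi_2((R+y)^2)=\prod_i(R+y-X_{2,i})(R+y+X_{2,i})$, the same argument shows that
$$\E_x\bigl(\chi_2((R+y)^2)\mid A_R\bigr)\Big/\Bigl(\prod_{i\le N-2}(R-x_i)\prod_{i\le N}(R+x_i)\Bigr)$$
converges to the polynomial of Lemma \ref{two}. Hence it has zeros $y_R$ which converge to a non-real number. For large $R$, the number $(R+y_R)^2$ is then a non-real zero of $\E_x(\chi_2\mid A_R)$.
\end{proof}

\end{document}
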